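\documentclass[onecolumn]{aa}

\usepackage[tbtags,fleqn]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\diff}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Hb}{\mathcal H}
\newcommand{\Tb}{\mathcal T}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{How smooth can a weighted mean of clumpy data be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{%
  We consider the map obtained from irregularly sampled data by a
  weighted mean with a fixed non-negative, integrable kernel $w$, and
  ask how much measurement noise survives on small scales.  The
  positions form a homogeneous Poisson process of any density $\rho$ in
  $d$ dimensions, the errors are uncorrelated and of equal variance,
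  and $T(K)$ is the noise power at wavenumbers above $K$.  We prove the
  following.  (1)~The exponential decay rate of $T$ does not depend on
  $\rho$, and is fixed, for every kernel, by a condition on the complex
  phase of $w$.  (2)~A bound $T(K) = O(\e^{-2bK})$ is impossible if $b$
  exceeds the rms width of $w$.  On the line, and among isotropic
  kernels in any dimension, the best rate for a given width is reached
  only by the hyperbolic secant.  (3)~Every kernel whose mass beyond
  radius $r$ decays at least like $\exp(-c r^\beta)$, with $\beta > 1$,
  has $T(K) \ge \exp(-C K^{d/(d+\beta-1)})$ for all large $K$.
  (4)~This exponent is attained by an explicit family, for which we
  also find the constant.  For a Gaussian of width $\sigma$ in the
  plane, $\ln T(K) \sim -3 \mathcal N^{1/3} (\pi\sigma K/4)^{2/3}$ as
  $K \to \infty$, with $\mathcal N = 4\pi\rho\sigma^2$, whereas the
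  usual high-density formula gives $-\sigma^2 K^2$.}

\maketitle

\section{Introduction}
\label{sec:intro}

Many astronomical fields, such as the lensing shear or the extinction
of a cloud, can be measured only where a background object happens to
lie.  The values $f_n$ found at the positions $\theta_n$ are then
usually combined into the map
\begin{equation}
  \label{eq:map}
  \tilde f(\theta) = \frac{\sum_n f_n\, w(\theta - \theta_n)}
  {\sum_n w(\theta - \theta_n)} \; ,
\end{equation}
known elsewhere as the estimator of Nadaraya (1964) and Watson (1964),
or of Shepard (1968).  One purpose of this operation is to remove the
noise on scales below the width of the kernel $w$.

Lombardi \& Schneider (2001, hereafter LS01) calculated the mean of
$\tilde f$ for Poisson positions of density $\rho$.  It is the true
field convolved with an \textit{effective weight\/} $w_\mathrm{eff}$,
which resembles $w$ and approaches it when the weight number
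$\mathcal N = \rho\, (\int w)^2 / \int w^2$ is large.  They recommended
Eq.~\eqref{eq:map}, for its low noise, over the linear estimator in
which the denominator is replaced by its mean.  Lombardi \& Schneider
(2002) then obtained an exact integral expression for the covariance,
its expansion at high density, and a lower bound on the variance in
terms of $w_\mathrm{eff}$.  Non-uniform densities and other
interpolators were treated by Lombardi \& Schneider (2003) and Lombardi
(2002).  In applications the noise power spectrum is commonly taken to
be that of the linear estimator (e.g., van Waerbeke 2000).  For unit
errors and $\int w = 1$ this is
\begin{equation}
  \label{eq:naive}
  P_\mathrm{lin}(k) = | \hat w(k) |^2 / \rho \; .
\end{equation}
According to Eq.~\eqref{eq:naive} there is no limit to the smoothness
of the map.  A Gaussian kernel damps the noise like
$\e^{-\sigma^2 k^2}$, and a band-limited kernel removes it completely
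above some wavenumber.  To our knowledge, the true decay of the
spectrum of the estimator \eqref{eq:map} has not been determined for
the Gaussian, and no limit valid for all kernels is known.

In this paper we show that such a limit exists, and find it.  Let
$T(K)$ be the noise power at $|k| > K$, and let the \textit{damping
length\/} $\ell$ be the supremum of all $b$ with
$T(K) = O(\e^{-2bK})$.  For Poisson positions of any density and any
non-negative, integrable kernel we prove that
\begin{equation}
  \label{eq:main}
  \ell \le \sigma \; ,
\end{equation}
where $\sigma$ is the rms width of $w$ along any axis.  On the line,
equality holds only for the hyperbolic secant.  For isotropic kernels
in the plane the best ratio is $\ell/\sigma \simeq 0.873$, again
reached only by the hyperbolic secant.  Neither a higher density nor
clustering of the Cox type (with positive intensity) changes $\ell$.
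Kernels with light tails do much worse.  In the plane, with Poisson
positions, \textit{every\/} kernel with Gaussian or lighter tails has
$T(K) \ge \exp(-C K^{2/3})$ for large $K$, and the Gaussian attains the
exponent $2/3$.

The obstruction comes from the complex zeros of the denominator of
Eq.~\eqref{eq:map}, which play the role of the partition function zeros
of Yang \& Lee (1952).  We borrow three further ideas.  Rare
singularities close to the real axis control high-frequency spectra
(Frisch \& Morf 1981); a sum cannot vanish if its terms lie in an open
half-plane (see Barvinok 2016 for many uses); and rare events in a
random medium are often dominated by a void of optimal size (Lifshitz
1964).  The main new ingredient is the use of nearly coincident objects.
They show that the half-plane condition is also necessary, and they give
lower bounds which require no regularity of $w$.

The paper has the following plan.  Section~\ref{sec:def} introduces the
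noise spectrum.  The damping length of an arbitrary kernel is found in
Sect.~\ref{sec:damping} and optimized in Sect.~\ref{sec:optimal}.
Section~\ref{sec:light} gives the lower bound for kernels with light
tails, and Sect.~\ref{sec:exact} shows that it is sharp.  Examples
follow in Sect.~\ref{sec:examples} and a summary in
Sect.~\ref{sec:conclusions}.  One technical step is deferred to
Appendix~\ref{sec:app}.

\section{Definitions and first results}
\label{sec:def}

We work in $\R^d$, $d \ge 1$, and call $v_d$ the volume of the unit
ball.  A \textit{kernel\/} is any measurable function
$w : \R^d \to [0,\infty)$ with $\int w = 1$.  The positions
$\Theta = \{\theta_n\}$ form a stationary point process of density
$0 < \rho < \infty$.  By \textit{Poisson positions\/} we mean the
homogeneous Poisson process, i.e.\ the continuous limit of LS01.  By
\textit{Cox positions\/} we mean a Poisson process whose intensity is a
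stationary random function, almost surely positive almost everywhere.
This includes Poisson positions and the log-normal model of clustering.
We set
\begin{equation}
  \label{eq:pn}
  Z(\theta) = \sum_n w(\theta - \theta_n) \; , \qquad
  p_n(\theta) = w(\theta - \theta_n) / Z(\theta) \; .
\end{equation}
Since $\langle Z \rangle = \rho$, the sum is almost surely finite almost
everywhere.  We put $0/0 = 0$.  For Poisson positions this convention
matters only if the support of $w$ has finite volume; the map then has
holes, which LS01 mask and we fill with zeros.

The errors of the $f_n$ are taken to be uncorrelated, independent of
$\Theta$, and of zero mean and unit variance.  The noise that they
produce in the map has covariance
$\bigl\langle \sum_n p_n(0)\, p_n(\xi) \bigr\rangle$.  By stationarity
this equals
$\bigl\langle \sum_{\theta_n \in U} \int p_n(\theta)\,
p_n(\theta+\xi) \, \diff\theta \bigr\rangle$, where $U$ is a unit cube.
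With $\hat p(k) = \int p(\theta)\, \e^{-\ii k\cdot\theta} \diff\theta$,
the power spectrum and the small-scale power are therefore
\begin{equation}
  \label{eq:P}
  P(k) = \Bigl\langle \sum_{\theta_n \in U} |\hat p_n(k)|^2
  \Bigr\rangle \; , \qquad
  T(K) = \int_{|k| > K} P(k) \, \frac{\diff k}{(2\pi)^d} \; .
\end{equation}
The variance of the noise is
$T(0) = \bigl\langle \sum_n p_n(0)^2 \bigr\rangle \le 1$, and the damping
length is
\begin{equation}
  \label{eq:ell}
  \ell = \liminf_{K \to \infty} \frac{-\ln T(K)}{2K} \; .
\end{equation}

We shall use the Mecke equation (Last \& Penrose 2017, Chap.~4).  For a
Poisson process of intensity $\lambda(\theta)$ and any $F \ge 0$,
\begin{equation}
  \label{eq:mecke}
  \Bigl\langle \sum_{n_1, \dots, n_m \text{ distinct}}
  F(\theta_{n_1}, \dots, \theta_{n_m}; \Theta) \Bigr\rangle
  = \int \bigl\langle F(\phi_1, \dots, \phi_m;
  \Theta \cup \{\phi_1, \dots, \phi_m\}) \bigr\rangle
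  \prod_i \lambda(\phi_i) \, \diff\phi_i \; .
\end{equation}
For Poisson positions it gives
\begin{equation}
  \label{eq:q}
  P(k) = \rho\, \bigl\langle |\hat q(k)|^2 \bigr\rangle \; , \qquad
  q(\theta) = \frac{w(\theta)}{w(\theta) + Z(\theta)} \; .
\end{equation}
In the absence of holes $w_\mathrm{eff} = \rho \langle q \rangle$.  Thus
LS01 describe the mean of the random function $q$, while we need the
smoothness of its realizations.

We write $\Tb_b = \{ \theta + \ii y : \theta, y \in \R^d,\ |y| < b \}$.
The theorems of Montel and Hurwitz, and Riemann's extension theorem for
bounded functions, will be used in several variables (see, e.g., Range
1986).  We also need two other classical results.
\begin{itemize}
\item \textit{Paley--Wiener\/} (Stein \& Weiss 1971, Chap.~III).  If $p$
  is holomorphic in $\Tb_b$ and $\| p(\cdot + \ii y) \|_2$ is locally
  bounded in $y$, then $\| p(\cdot + \ii y) \|_2^2 = (2\pi)^{-d} \int
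  |\hat p(k)|^2 \e^{-2 k\cdot y} \diff k$.
\item \textit{Schottky\/} (Conway 1978, Chap.~XII).  If $F$ is
  holomorphic in the unit disk, omits two given values, and
  $|F(0)| \le M$, then on $|\zeta| \le 1/2$ it is bounded by a constant
  depending only on $M$ and on the two values.
\end{itemize}
The letters $c$ and $C$ denote positive constants which may change from
line to line.

\section{Damping length}
\label{sec:damping}

We say that a kernel belongs to the class $\Hb_b$ if $w = \e^G$ almost
everywhere, where $G$ is holomorphic in $\Tb_b$, real on $\R^d$, and
\begin{equation}
  \label{eq:phase}
  \bigl| \im G(\theta + \ii y) - \im G(\theta' + \ii y) \bigr| \le \pi
  \qquad \text{for all } \theta, \theta' \in \R^d ,\ |y| < b \; .
\end{equation}
We then identify $w$ with $\e^G$.  The condition says that, at each
point of $\Tb_b$, all real translates of $w$ take values in a common
half-plane.  Let $b(w)$ be the supremum of the $b$ with $w \in \Hb_b$,
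and zero if there is none.  If $0 < b(w) < \infty$, then
$w \in \Hb_{b(w)}$.

\begin{thm}
  \label{thm:1}
  (i) If $w \in \Hb_b$, then for any stationary positions and any
  $K \ge 2/b$,
  \begin{equation}
    \label{eq:upper}
    T(K) \le C_d \, (bK)^{(d+7)/2} \, \e^{-2bK} \, T(0) \; ,
  \end{equation}
  where $C_d$ depends only on $d$.  (ii) For every kernel, and for
  Poisson or Cox positions of any density, $\ell = b(w) < \infty$.
\end{thm}

\subsection{Phase of the kernel}

\begin{lem}
  \label{lem:phase}
  Let $w \in \Hb_b$, let $\alpha = \pi/(2b)$, and let $\omega$ be a unit
  vector.  There is a real number $\gamma$ such that, for every
  $\theta \in \R^d$, the function
  $\e^{-\gamma\zeta} w(\theta + \zeta\omega)$ has positive real part in
  the strip $|\im \zeta| < b$, and
  $|\omega \cdot \nabla \ln w(\theta) - \gamma| \le \alpha$.  If $w$ is
  even, one can take $\gamma = 0$.
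\end{lem}

To prove this, fix $b' < b$ and put
$v(s,t) = \im G\bigl(\theta + (s + \ii t)\omega\bigr)$.  This function is
harmonic and odd in $t$, and by Eq.~\eqref{eq:phase} it is bounded for
$|t| \le b'$.  Its values at $t = b'$ lie in an interval of length $\pi$
which does not depend on $\theta$ or $s$.  Call the midpoint of this
interval $\gamma' b'$.  The maximum principle for bounded harmonic
functions in the strip $0 < t < b'$ gives
\begin{equation}
  | v(s,t) - \gamma' t | \le \pi |t| / (2b') \qquad (|t| \le b') \; .
\end{equation}
Letting $t \to 0$ we find
$|\omega \cdot \nabla G(\theta) - \gamma'| \le \pi/(2b')$.  Hence
$\gamma'$ stays bounded as $b' \to b$, and any limit point $\gamma$ has
the stated properties.  If $w$ is even, then
$\im G(-\theta + \ii y) = -\im G(\theta + \ii y)$, so the interval can be
centered on zero.  This proves the lemma.

In particular $\ln w$ is Lipschitz.  If $b(w)$ were infinite, $\ln w$
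would be affine and $w$ would not be integrable.  Thus $b(w) < \infty$.

\subsection{Sufficiency}

The map $\zeta \mapsto \tanh(\alpha\zeta/2)$ sends the strip
$|\im\zeta| < b$ onto the unit disk.  Harnack's inequalities for
functions of positive real part then give, for $0 \le t < b$,
\begin{equation}
  \label{eq:harnack}
  | w(\theta + \ii t\omega) | \le M w(\theta) \; , \qquad
  \re \bigl[ \e^{-\ii\gamma t} w(\theta + \ii t\omega) \bigr]
  \ge \frac{w(\theta)}{M} \; , \qquad
  M = \frac{1 + \tan(\alpha t/2)}{1 - \tan(\alpha t/2)}
  \le \frac{4b}{\pi (b-t)} \; .
\end{equation}
Since $\ln w$ is Lipschitz, the series $Z$ converges locally uniformly in
$\Tb_b$ as soon as it converges at one real point.  By
Eq.~\eqref{eq:harnack}, $|Z(\theta + \ii t\omega)| \ge Z(\theta)/M$.
Hence each $p_n$ is holomorphic in $\Tb_b$, and
$|p_n(\theta + \ii t\omega)| \le M^2 p_n(\theta)$.  The Paley--Wiener
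theorem yields
\begin{equation}
  \int P(k) \, \e^{-2 t k\cdot\omega} \frac{\diff k}{(2\pi)^d}
  \le M^4 \, T(0) \; .
\end{equation}
We take $t = b - 1/K$ and average over $\omega$.  The average of
$\e^{-2tk\cdot\omega}$ increases with $|k|$, and at $|k| = K$ it is at
least $c\,(tK)^{-(d-1)/2} \e^{2tK}$, because $tK \ge 1$.  This proves
Eq.~\eqref{eq:upper}, and with it $\ell \ge b(w)$.

\subsection{Necessity}
\label{sec:necessity}

We now take Cox positions, suppose that $0 < b < \ell$, and show that
$w \in \Hb_b$.  Put $N(p) = \int |\hat p(k)|^2 \e^{2b|k|} \diff k$, with
$N(p) = \infty$ if $p \notin L^2$.  By the Cauchy--Schwarz inequality, a
function with finite $N$ agrees almost everywhere with a function
holomorphic in $\Tb_b$, and a family with bounded $N$ is locally bounded
there.

Call a configuration \textit{good\/} if $Z < \infty$ almost everywhere
and $N(p_n) < \infty$ for all $n$.  Since
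$\int P(k)\, \e^{2b|k|} \diff k < \infty$, almost every configuration is
good.  We apply Eq.~\eqref{eq:mecke}, for given intensity, to the
indicator of the configurations which are not good.  It follows that we
can fix a good, non-empty $\Theta$ such that
$\Theta \cup \{\phi_1, \dots, \phi_m\}$ is good for every $m$ and almost
every $(\phi_1, \dots, \phi_m)$.  The weights $p_n$ of $\Theta$ are
analytic and not identically zero.  Hence $w > 0$ and $Z > 0$ almost
everywhere.  We define
\begin{equation}
  q_\phi(\theta) = \frac{w(\theta-\phi)}{w(\theta-\phi) + Z(\theta)}
  \; , \qquad
  u_\phi(\theta) = \frac{q_\phi(\theta)}{1 - q_\phi(\theta)}
  = \frac{w(\theta-\phi)}{Z(\theta)} \; .
\end{equation}

Let $\Sigma_j = \{ \phi : N(q_\phi) \le j \}$.  Call $\phi$
\textit{regular\/} if, for some integer $j$, it belongs to $\Sigma_j$
and is a Lebesgue density point of it.  Almost every $\phi$ is regular.
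If $\phi_i \to \phi$ within $\Sigma_j$, then $q_{\phi_i} \to q_\phi$
locally in measure on $\R^d$.  By Montel's theorem the convergence is
then locally uniform in $\Tb_b$.

Fix two regular points $\phi$ and $\phi'$, and let $\Omega$ be the subset
of $\Tb_b$ where $q_\phi \ne 1$ and $q_{\phi'} \ne 1$.  It is the
complement of a proper analytic set, and so it is connected.  We add to
$\Theta$ a group of $m$ objects close to $\phi$ and a group of $m'$
objects close to $\phi'$.  We choose their positions $\phi_i$ inside the
corresponding sets $\Sigma_j$, and so that the new configuration is good.
The weights $\tilde p_i$ of the added objects are then holomorphic in
$\Tb_b$, and
\begin{equation}
  \Bigl( 1 - \sum_i \tilde p_i \Bigr)
  \Bigl( 1 + \sum_i u_{\phi_i} \Bigr) = 1 \; .
\end{equation}
This holds almost everywhere on $\R^d$, and hence as an identity between
meromorphic functions.  Thus $1 + \sum_i u_{\phi_i}$ has no zero where
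all $q_{\phi_i} \ne 1$.

We now shrink the two groups to $\phi$ and $\phi'$.  By Hurwitz's
theorem, $1 + m u_\phi + m' u_{\phi'}$ has no zero in $\Omega$.  Next we
divide by $m$ and let $m \to \infty$ with $m'/m \to t \ge 0$.  By the
same theorem $u_\phi + t u_{\phi'}$ has no zero in $\Omega$.  (Neither
limit vanishes identically, since both are positive almost everywhere on
$\R^d$.)  By symmetry $u_{\phi'}$ has no zero either.

It follows that $u_\phi / u_{\phi'}$ omits $(-\infty, 0]$ on $\Omega$,
and its principal logarithm $L$ satisfies $|\im L| < \pi$.  Riemann's
theorem and the maximum principle, applied to the bounded function
$\tanh(L/4)$, extend $L$ to $\Tb_b$ with the same bound.  Every vector
$h$ is the difference of two regular points.  After a translation we
conclude that, for every $h \in \R^d$, there is a function $L_h$
holomorphic in $\Tb_b$ with
\begin{equation}
  \label{eq:Lh}
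  |\im L_h| < \pi \; , \qquad
  L_h(\theta) = \ln w(\theta + h) - \ln w(\theta)
  \quad \text{for almost every } \theta \in \R^d \; .
\end{equation}
In Appendix~\ref{sec:app} we deduce that $\ln w$ itself has a holomorphic
extension $G$ to $\Tb_b$.  Then $G(z+h) - G(z) = L_h(z)$, which gives
Eq.~\eqref{eq:phase}.  This completes the proof of Theorem~\ref{thm:1}.

\section{Optimal kernel}
\label{sec:optimal}

Let $\sigma_\omega^2$ be the variance of $\omega\cdot\theta$ under the
probability density $w$; it may be infinite.  For an isotropic kernel,
i.e.\ a function of $|\theta|$ alone, we simply write $\sigma^2$.  We
introduce the kernel $w_b$ and the constant $c_d$ by
\begin{equation}
  \label{eq:sech}
  w_b(\theta) \propto \sech \frac{\pi |\theta|}{2b} \; , \qquad
  c_d = \frac{\pi}{2} \sqrt{\frac{d\, m_{d-1}}{m_{d+1}}} \; , \qquad
  m_j = \int_0^\infty r^j \sech r \, \diff r \; .
\end{equation}
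Thus $w_b$ has width $\sigma = b/c_d$.  One finds $c_1 = 1$,
$c_2 \simeq 0.8728$, and $c_3 = \sqrt{3/5}$.

\begin{thm}
  \label{thm:2}
  Consider Poisson or Cox positions of any density.
  (i) Every kernel has $\ell \le \sigma_\omega$ for every $\omega$.  For
  $d = 1$, equality holds precisely for the translates of the kernels
  $w_b$.
  (ii) Let $b > 0$ and $\alpha = \pi/(2b)$.  An isotropic kernel has
  $\ell \ge b$ if and only if, for some positive measure $\nu$ and almost
  every $\theta$,
  \begin{equation}
    \label{eq:mixture}
    w(\theta) = \int_{[0,\infty)} \frac{\cosh \alpha|\theta|}
    {\cosh^2 \alpha|\theta| + \lambda} \, \nu(\diff\lambda) \; .
  \end{equation}
  Among these kernels, $w_b$ maximizes both $\int_{|\theta|<r} w$ and
  $\int_{|\theta|<r} w_\mathrm{eff}$, for every $r$.
  (iii) Every isotropic kernel has $\ell \le c_d\, \sigma$, with equality
  precisely for the kernels $w_b$.
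\end{thm}

By Theorem~\ref{thm:1} we can replace $\ell$ with $b(w)$ throughout.  We
first check that a kernel of the form \eqref{eq:mixture} belongs to
$\Hb_b$.  The function $X(z) = \cosh(\alpha\sqrt{z\cdot z})$ is entire.
For $z = \theta + \ii y$ we have
\begin{equation}
  2 \bigl( \im \sqrt{z\cdot z} \bigr)^2
  = |z\cdot z| - \re (z\cdot z) \le 2 |y|^2 \; ,
\end{equation}
so that $\re X > 0$ in $\Tb_b$.  The integrand $1/(X + \lambda/X)$
therefore has positive real part, and on compact sets its modulus is
comparable to $1/(1+\lambda)$.  Hence $w$ is holomorphic with positive
real part in $\Tb_b$, and its principal logarithm satisfies
Eq.~\eqref{eq:phase}.  The kernel $w_b$ corresponds to $\lambda = 0$.  It
has a pole at $\ii b\omega$, so $b(w_b) = b$.

Conversely, let $w \in \Hb_b$.  The map $\zeta \mapsto \e^{\alpha\zeta}$
sends the strip of Lemma~\ref{lem:phase} onto the right half-plane.  The
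Poisson representation of positive harmonic functions in a half-plane
then gives, for real $s$,
\begin{equation}
  \label{eq:herglotz}
  \e^{-\gamma s} w(\theta + s\omega) = a_+ \e^{\alpha s}
  + a_- \e^{-\alpha s} + \int \sech \alpha(s-t) \, \mu(\diff t) \; ,
\end{equation}
where $a_\pm \ge 0$ and the positive measure $\mu$ depend on $\theta$.
The kernel is integrable along almost every line parallel to $\omega$.
On such a line $a_\pm = 0$, and moreover $|\gamma| < \alpha$.  Thus the
distribution of $\omega\cdot\theta$ is a mixture of translates of the
density proportional to $\e^{\gamma s} \sech \alpha s$.  Since
$\int \e^{\gamma s} \sech \alpha s \, \diff s = 2b/\cos(b\gamma)$, this
density has variance $b^2/\cos^2(b\gamma)$.  Hence
$\sigma_\omega \ge b$.  Equality requires $\gamma = 0$ and a single
translate, which proves (i).

If $w$ is isotropic, we use Eq.~\eqref{eq:herglotz} with $\theta = 0$ and
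$\gamma = 0$.  Integrability again forces $a_\pm = 0$.  Symmetrizing in
$s$ with the identity
\begin{equation}
  \sech \alpha(s-t) + \sech \alpha(s+t)
  = \frac{2 \cosh \alpha s \, \cosh \alpha t}
  {\cosh^2 \alpha s + \sinh^2 \alpha t}
\end{equation}
we obtain Eq.~\eqref{eq:mixture}.  That equation shows that $w/w_b$ is a
strictly increasing function of $|\theta|$, unless $w = w_b$.  Hence any
other $w$ has less mass than $w_b$ in every ball centered on the origin,
and a larger width; this gives (iii).  For the same reason, in each
configuration, the share $\sum_{|\theta_n| < r} p_n(0)$ of the inner
objects is at least as large for $w_b$ as for $w$.  The mean of this
share is $\int_{|\theta|<r} w_\mathrm{eff}$, which completes the proof of
(ii).

\section{Kernels with light tails}
\label{sec:light}

By Lemma~\ref{lem:phase}, a kernel which decays faster than every
exponential has $\ell = 0$.  We now bound its noise from below at every
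large wavenumber.  No symmetry, monotonicity, or continuity is assumed.

\begin{thm}
  \label{thm:3}
  Consider Poisson positions and any kernel $w$.  There is a constant
  $C$, depending on $w$, $\rho$, and $d$, such that for all
  $K, R, H \ge C$ with $\int_{|\theta| > R} w \le \e^{-H}$,
  \begin{equation}
    \label{eq:general}
    T(K) \ge \exp \bigl[ -C \bigl( R^d + KR/H + \ln K \bigr) \bigr] \; .
  \end{equation}
  In particular, every kernel has $T(K) \ge \e^{-C'K}$ for all large $K$.
  If $\int_{|\theta|>R} w \le \exp(-cR^\beta)$ for all large $R$, with
  $\beta > 1$, then for all large $K$
  \begin{equation}
    \label{eq:stretched}
    T(K) \ge \exp \bigl( -C' K^{d/(d+\beta-1)} \bigr) \; .
  \end{equation}
\end{thm}

The two special cases follow from Eq.~\eqref{eq:general} by keeping $R$
and $H$ fixed, and by taking $R = K^{1/(d+\beta-1)}$ and $H = cR^\beta$.
To prove Eq.~\eqref{eq:general} we measure the abundance of sharp edges
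in the function $q$ of Eq.~\eqref{eq:q} by
\begin{equation}
  \mathcal J(\xi, r) = \int_{|\theta| < r} \Pr \bigl(
  |q(\theta+\xi) - q(\theta)| \ge 1/2 \bigr) \, \diff\theta \; .
\end{equation}
We show that little small-scale power implies very few edges, and that
voids produce many.

\subsection{Close pairs and triples}

A bounded function with no power above $K$ can in general change by an
amount of order unity over a distance $1/K$.  The next lemma gains a
factor $\ln(1/\varepsilon)$ in this distance.

\begin{lem}
  \label{lem:few}
  There are $c_0, \varepsilon_0 > 0$, depending only on $d$ and $\rho$,
  with the following property.  Let $0 < \varepsilon < \varepsilon_0$ and
  $r = \varepsilon^{-1/(10d+10)}$.  If $1 \le K \le r$ and
  $T(K) \le \varepsilon^{2d+2}$, then
  $\mathcal J(\xi, r) \le \varepsilon^{1/3}$ for all
  $|\xi| \le c_0 \ln(1/\varepsilon)/K$.
\end{lem}

For the proof we write
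\begin{equation}
  \| g \|_K^2 = \int_{|k|>K} |\hat g(k)|^2 \frac{\diff k}{(2\pi)^d} \; ,
  \qquad
  \| g \|_* = \int \frac{|g(\theta)| \, \diff\theta}{(1+|\theta|)^{d+1}}
  \le C \| g \|_2 \; ,
\end{equation}
so that $T(K) = \rho \langle \|q\|_K^2 \rangle$.  Let $\phi_1$ and
$\phi_2$ be uniform in the ball $B = \{ |\theta| < \varepsilon \}$,
independent of each other and of $\Theta$.  For $j = 0, 1, 2$, let $q_j$
be the function $q$ calculated after adding the first $j$ of these points
to $\Theta$.  Let $\mathcal E$ be the event that $\Theta$ has no point in
$B$; it fails with probability at most $C\varepsilon$.  Given
$\mathcal E$, the function $q_j$ is distributed as $q$ given that $B$
contains exactly $j$ objects.  The latter event has probability at least
$c\,\varepsilon^{2d}$.  Hence
\begin{equation}
  \label{eq:qj}
  \bigl\langle 1_{\mathcal E} \| q_j \|_K^2 \bigr\rangle
  \le C \varepsilon^{-2d}\, T(K) \le C \varepsilon^2 \; .
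\end{equation}

If the added objects were exactly at the origin, we would have
$q_j = q/(1+jq)$.  This suggests the polynomials
\begin{equation}
  \Pi_j(X,Y) = (1-X)(X - Y - jXY) \; , \qquad j = 1, 2 \; .
\end{equation}
The factor $1-X$ is what allows us to treat irregular kernels.  At a
fixed $\theta$, put $s = w(\theta)$ and $s_i = w(\theta - \phi_i)$.  If
$s = 0$ or $Z = 0$, then $\Pi_j(q,q_j) = 0$.  Otherwise, with sums over
$i \le j$,
\begin{equation}
  \label{eq:identity}
  | \Pi_j(q,q_j) | = \frac{Z}{s+Z} \,
  \frac{s \, \bigl| \sum_i (s_i - s) \bigr|}
  {(s+Z)\bigl(s + Z + \sum_i s_i\bigr)}
  \le \sum_i \left| \frac{s_i}{s_i+Z} - \frac{s}{s+Z} \right| \; .
\end{equation}
The sign of each difference on the right does not depend on $Z$.  The
mean of its modulus over $\Theta$ is therefore
$|\bar q(\theta-\phi_i) - \bar q(\theta)|$, where
$\bar q = \langle q \rangle$; here we use that the distribution of
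$Z(\theta)$ does not depend on $\theta$.  By Plancherel's theorem and
Jensen's inequality,
\begin{equation}
  \| \bar q(\cdot - \phi_i) - \bar q \|_2^2
  \le K^2 \varepsilon^2 \| \bar q \|_2^2 + 4 \| \bar q \|_K^2
  \le \bigl[ K^2 \varepsilon^2 + 4T(K) \bigr] / \rho \; .
\end{equation}
It follows that
\begin{equation}
  \label{eq:Pi}
  \bigl\langle \| \Pi_j(q,q_j) \|_* \bigr\rangle \le C K \varepsilon \; .
\end{equation}

We next pass to band-limited functions.  Let $\hat\psi$ be smooth and
isotropic, with values in $[0,1]$, equal to $1$ for $|k| \le 1$ and to
$0$ for $|k| \ge 2$.  Then $\psi$ is entire and
\begin{equation}
  \label{eq:psi}
  |\psi(\theta + \ii y)| \le C (1+|\theta|)^{-d-1} \e^{2|y|} \; .
\end{equation}
Put $\psi_K(z) = K^d \psi(Kz)$, $A_j = \psi_K * q_j$, and
$W_j = \Pi_j(A_0, A_j)$.  These functions are entire.  On $\R^d$ we have
$|A_j| \le \|\psi\|_1$ and $\| A_j - q_j \|_2 \le \| q_j \|_K$.  Since
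$\Pi_j$ is Lipschitz on bounded sets, Eqs.~\eqref{eq:qj} and
\eqref{eq:Pi} and Markov's inequality show that
\begin{equation}
  \label{eq:small}
  \| A_0 - q \|_* + \| W_1 \|_* + \| W_2 \|_* \le \varepsilon^{1/2} \; ,
\end{equation}
except on an event of probability at most $CK\varepsilon^{1/2}$.

Suppose that Eq.~\eqref{eq:small} holds.  The spectrum of $W_j$ lies in
$|k| \le 6K$, so $W_j = \psi_{6K} * W_j$.  Let
$y_0 = \ln(1/\varepsilon)/(48K)$.  For $|\theta| \le 3r$ and
$|y| \le y_0$, Eq.~\eqref{eq:psi} gives
\begin{equation}
  | W_j(\theta + \ii y) | \le C K^d r^{d+1} \e^{12 K y_0} \| W_j \|_*
  \le C \varepsilon^{-1/5 - 1/4 + 1/2} < 3/4 \; ,
\end{equation}
provided that $\varepsilon_0$ is small.  On the other hand
$\Pi_1(-1,Y) = -2$ and $\Pi_2(-1/2,Y) = -3/4$ for all $Y$.  Hence $A_0$
\textit{omits the two values\/} $-1$ and $-1/2$ in this region.

We apply Schottky's theorem to
$\zeta \mapsto A_0(\theta + y_0 \zeta \omega)$, noting that $y_0 \le r$
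for small $\varepsilon_0$.  With Cauchy's estimate it gives
$|\nabla A_0(\theta)| \le C/y_0$ for real $|\theta| \le 2r$.  If $c_0$ is
small, then $|A_0(\theta+\xi) - A_0(\theta)| \le 1/4$ for $|\theta| < r$.
An edge of $q$ at $\theta$ thus requires $|A_0 - q| \ge 1/8$ at $\theta$
or at $\theta + \xi$.  By Eq.~\eqref{eq:small}, such points fill a volume
of at most $C r^{d+1} \varepsilon^{1/2}$.  Adding the exceptional event we
obtain
\begin{equation}
  \mathcal J(\xi,r) \le C r^{d+1} \varepsilon^{1/2}
  + C r^d K \varepsilon^{1/2} \le C \varepsilon^{2/5} \; ,
\end{equation}
which proves Lemma~\ref{lem:few}.

\subsection{Edges inside voids}

\begin{lem}
  \label{lem:many}
  There is a constant $C_1$, depending on $w$, $\rho$, and $d$, with the
  following property.  If $R, H \ge C_1$ and
  $\int_{|\theta|>R} w \le \e^{-H}$, then
  $\mathcal J(\xi, 3R) \ge H^{-2} \exp(-C_1 R^d)$ for some $\xi$ with
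  $|\xi| \le C_1 R/H$.
\end{lem}

Let $V = -\ln w$, which may be $+\infty$.  Fix a bounded set $E$ of volume
$|E| > 0$ on which $V$ is bounded above.  For large $C_1$, the set $E$
lies in $\{ |\theta| < R \}$ and $V < H/4$ on $E$.  Put
$J = \lfloor H/100 \rfloor$ and take any $\xi$ of length $2R/J$.  For
$\theta \in E$ we have $|\theta \pm J\xi| > R$.  The set of points beyond
$R$ where $V \le 3H/4$ has volume at most $\e^{-H/4}$.  Hence
$V(\theta \pm J\xi) > 3H/4$, for both signs, on a set $E' \subset E$ with
$|E'| \ge |E|/2$.  For a level $\tau \in [H/4, H/2]$ we define
\begin{align}
  U_\tau &= \{ |\theta| < 3R : V(\theta) \le \tau - 3 ,\
  V(\theta+\xi) \ge \tau + 3 \} \; , \\
  D_\tau &= \{ |\theta| < 3R : V(\theta) > \tau \ge V(\theta+\xi) \} \; .
\end{align}

Let $\theta \in E'$.  The sequence $V(\theta + j\xi)$, $-J \le j \le J$,
starts above $\tau$, is below $\tau$ at $j = 0$, and ends above $\tau$.
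So $\theta - j\xi \in D_\tau$ for some $1 \le j \le J$, and therefore
$|D_\tau| \ge |E|/(2J)$ for every level.  The levels within distance $3$
of one of the values $V(\theta + j\xi)$, $0 \le j \le J$, have total
length at most $6(J+1) \le H/8$.  For each of the other levels, which make
up at least half of the interval, $\theta + j\xi \in U_\tau$ for some
$0 \le j < J$.  By Fubini's theorem one level $\tau$ works for at least
half of $E'$, and for this level $|U_\tau| \ge |E|/(4J)$.

Now fix $\theta \in U_\tau$.  With probability
$\rho |D_\tau| \exp[-\rho v_d (3R)^d]$ there is exactly one object
$\theta_n$ within distance $3R$ of $\theta$, and
$\theta - \theta_n \in D_\tau$.  The more distant objects are independent
of this event, and their contribution to $Z(\theta)$ has mean at most
$\rho\,\e^{-H}$.  It is thus below $\e^{-\tau}$ with probability at least
$1/2$.  When both events occur, $Z(\theta) \le 2\e^{-\tau}$ and
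$Z(\theta+\xi) \ge \e^{-\tau}$, so that
\begin{equation}
  q(\theta) \ge \frac{\e^3}{\e^3 + 2} > 0.9 \; , \qquad
  q(\theta+\xi) \le \e^{-3} < 0.1 \; .
\end{equation}
Integration over $U_\tau$ gives
$\mathcal J(\xi,3R) \ge \rho |E|^2 (4J)^{-2} \exp[-\rho v_d (3R)^d]$,
which proves Lemma~\ref{lem:many}.

We can now prove Eq.~\eqref{eq:general}.  We may assume $H \le KR$, since
lowering $H$ to $KR$ affects only the constant.  Put
$\ln(1/\varepsilon) = M (R^d + KR/H + \ln K)$.  If $M$ is a large enough
constant, then $\varepsilon < \varepsilon_0$, both $K$ and $3R$ are at
most $r$, and
\begin{equation}
  C_1 R/H \le c_0 \ln(1/\varepsilon)/K \; , \qquad
  \varepsilon^{1/3} < H^{-2} \exp(-C_1 R^d) \; .
\end{equation}
If $T(K) \le \varepsilon^{2d+2}$, Lemmas~\ref{lem:few} and \ref{lem:many}
would contradict each other.  Hence $T(K) > \varepsilon^{2d+2}$, which is
Theorem~\ref{thm:3}.

\section{Limit of large wavenumbers}
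\label{sec:exact}

We now show that the exponent in Eq.~\eqref{eq:stretched} cannot be
lowered.  The following family contains, for $\beta = 2$, the Gaussian of
unit width.

\begin{thm}
  \label{thm:4}
  Let $w \propto \e^{-V}$, with
  $V(\theta) = (1 + \theta\cdot\theta)^{\beta/2}/\beta$ and $\beta > 1$.
  For Poisson positions of fixed density, $\ln T(K) / I(K) \to -1$ as
  $K \to \infty$, where
  \begin{equation}
    \label{eq:I}
    I(K) = \min_{R>0} \Bigl[ \rho v_d R^d + \frac{\pi K}{R^{\beta-1}}
    \Bigr] = (d+\beta-1)
    \Bigl( \frac{\rho v_d}{\beta-1} \Bigr)^{\frac{\beta-1}{d+\beta-1}}
    \Bigl( \frac{\pi K}{d} \Bigr)^{\frac{d}{d+\beta-1}} \; .
  \end{equation}
\end{thm}

The first term in the minimum is the cost of a void of radius $R$.  The
second comes from the pole that two objects on opposite sides of the void
create at distance $\pi/(2R^{\beta-1})$ from the real axis.  We call $R_*$
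the minimizing radius.  It grows as a power of $K$; both terms are of
order $R_*^d$ there, and $I(K) = o(K)$.  Below, $\varepsilon \in (0,1)$ is
fixed, constants may depend on it, and $K$ is large.

\subsection{Localization}

We fix a unit vector $\omega$ and use a Gaussian window of width
$K^{-1/2}$, as in the Fourier--Bros--Iagolnitzer transform (see
Sj\"ostrand 1982).  Let
$\chi(\zeta) = \exp(-\ii K\zeta - K\zeta^2/2)$ and
$F_n = \int p_n(s\omega)\, \chi(s) \, \diff s$.  Then
\begin{equation}
  \label{eq:S}
  S(K) \equiv \Bigl\langle \sum_n |F_n|^2 \Bigr\rangle
  = \frac{2\pi}{K} \int P(k) \, \e^{-(k\cdot\omega - K)^2/K}
  \frac{\diff k}{(2\pi)^d} \; .
\end{equation}
Since $P$ is isotropic, at least a fixed fraction of $T(K)$ comes from
$k\cdot\omega > (1-\varepsilon)K$.  Equation~\eqref{eq:S} therefore
implies
\begin{equation}
  S(K) \le T\bigl( (1-\varepsilon)K \bigr) + \e^{-\varepsilon^2 K} \; ,
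  \qquad
  T(K) \le C \int_{(1-\varepsilon)K}^\infty K' S(K') \, \diff K' \; .
\end{equation}
As $I$ is a power of $K$ with exponent below one, and $\varepsilon$ is
arbitrary, it suffices to prove $\ln S(K)/I(K) \to -1$.

We shall deform the integration path inside the rectangle
$\mathcal Q = \{ \zeta = s - \ii t : |s| \le 1,\ |t| \le 1/2 \}$, where
\begin{equation}
  \label{eq:chi}
  |\chi(s - \ii t)| = \exp\bigl( -Kt + Kt^2/2 - Ks^2/2 \bigr) \; .
\end{equation}
For real $\theta$ put $\lambda = (1+|\theta|^2)^{1/2}$.  If
$z = \theta - \ii t\omega$ with $|t| \le 1/2$, then $1 + z\cdot z$ has real
part at least $3\lambda^2/4$ and modulus at most $C\lambda^2$.  Thus $V$
is holomorphic there, its second derivative along $\omega$ is
$O(\lambda^{\beta-2})$, and
\begin{equation}
  \label{eq:taylor}
  V(\theta - \ii t\omega) = V(\theta)
  - \ii t \, (\omega\cdot\theta) \lambda^{\beta-2}
  + O(t^2 \lambda^{\beta-2}) \; .
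\end{equation}
We write $V(r)$ for the radial profile, and
$w_n(\zeta) = \exp[-V(\zeta\omega - \theta_n)]$.

Given a large $R$, call an object \textit{far\/} if
$|\theta_n| > (1+\varepsilon)R$, and \textit{near\/} otherwise.  By
Eq.~\eqref{eq:taylor}, on $\mathcal Q$ the sum of $|w_n|$ over the far
objects is at most $Y = \sum_\mathrm{far} \e^{-V(|\theta_n| - 2)}$.  Each
term of $Y$, and also $\langle Y \rangle$, is at most
$Y_0 = \e^{-V((1+\varepsilon/2)R)}$.  The exponential formula for Poisson
sums then gives $\langle \e^{Y/Y_0} \rangle \le \e^{\e-1}$.  Consequently
the event
\begin{equation}
  \label{eq:G}
  \mathcal G_R = \bigl\{ Y \le R^{-1} \e^{-V(R+2)} \bigr\}
\end{equation}
fails with probability at most $C\exp(-\e^{cR^\beta})$.

\subsection{Upper bound}

Let $R_0$ be the distance of the nearest object from the origin, and put
\begin{equation}
  R = \max\bigl( R_0, R_*^{1/2} \bigr) \; , \qquad
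  t_0 = \frac{\pi}{2} \bigl[ (1+2\varepsilon) R \bigr]^{1-\beta} \; .
\end{equation}
Given $R_0$, the far objects are still a Poisson process, so
$\mathcal G_R$ fails with probability at most $\e^{-K}$.  Since always
$\sum_n |F_n| \le \int |\chi| \le 1$, this case contributes at most
$\e^{-K}$ to $S$.

Suppose that $\mathcal G_R$ holds, and let $|s| \le 1$ and
$0 \le t \le t_0$.  For the near objects the error term in
Eq.~\eqref{eq:taylor} tends to zero uniformly, and
$|\arg w_n| \le \pi/2 - c$.  Hence
\begin{equation}
  \re \sum_\mathrm{near} w_n \ge c \sum_\mathrm{near} |w_n|
  \ge c \, \e^{-V(R+1)} \; .
\end{equation}
By Eq.~\eqref{eq:G} the far objects are negligible in comparison.  Thus
the $p_n(\zeta\omega)$ are holomorphic in this rectangle, and
$\sum_n |p_n| \le C$.  We move the segment $[-1,1]$ of the path down to
$t = t_0$.  By Eq.~\eqref{eq:chi}, the vertical sides and the real
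half-lines $|s| > 1$ contribute $O(\e^{-K/2})$ to $\sum_n |F_n|$, and the
lower side contributes $O(\e^{-(1-\varepsilon)Kt_0})$.  Therefore
\begin{equation}
  \sum_n |F_n|^2 \le C \exp\bigl( -\eta\, \pi K R^{1-\beta} \bigr)
  + C \e^{-K} \; , \qquad
  \eta = (1-\varepsilon)(1+2\varepsilon)^{1-\beta} < 1 \; .
\end{equation}
By the definition of $I$ we have
$\pi K R^{1-\beta} \ge I - \rho v_d R_0^d - \rho v_d R_*^{d/2}$.  The last
term is $o(I)$, and $\rho v_d R_0^d$ is an exponential random variable of
unit mean.  Averaging, we find
\begin{equation}
  \label{eq:Sup}
  S(K) \le C (1-\eta)^{-1} \e^{-\eta I + o(I)} + C\e^{-K} \; .
\end{equation}

\subsection{Lower bound}

We now take $R = R_*$ and put $L = R^{\beta-1}$.  Consider the event that
$\mathcal G_R$ holds and there are exactly two near objects, $\theta_1$
within $R^{-\beta}$ of $R\omega$ and $\theta_2$ within $R^{-\beta}$ of
$-R\omega$.  Its probability is
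$\exp[-\rho v_d (1+\varepsilon)^d R^d - O(\ln R)]$.  On this event
$|w_1| \ge \e^{-V(R+2)}$ in $\mathcal Q$, so that
\begin{equation}
  p_1(\zeta\omega) = \frac{1}{1 + \e^{-g(\zeta)} + \delta(\zeta)} \; ,
  \qquad
  g(\zeta) = V(\zeta\omega - \theta_2) - V(\zeta\omega - \theta_1) \; ,
\end{equation}
where $\delta$ is holomorphic and $|\delta| \le 1/R$.  The function $g$ is
real on the real axis, $g(0) = O(1/R)$, and $g' = 2L\,[1 + O(1/R)]$ in
$\mathcal Q$.  In the variable $u = 2L\zeta$ this gives
\begin{equation}
  g = u + O\bigl( (1+|u|)/R \bigr) \; , \qquad
  \im g = [1 + O(1/R)] \im u \; .
\end{equation}

Consider the rectangle $|s| \le 1$, $0 \le t \le \pi/L$, on which
$-2\pi \le \im u \le 0$.  Where $|\re u| \ge 2$ we have $|\re g| \ge 1$,
and hence $|p_1| \le 2$.  On the lower side $\re \e^{-g} > 0$, and again
$|p_1| \le 2$.  On a fixed neighborhood of the remaining part, in the
variable $u$, the denominator of $p_1$ converges uniformly to
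$1 + \e^{-u}$.  By Hurwitz's theorem $p_1$ has exactly one pole in the
rectangle.  It is simple, lies at $\zeta_0 = [-\ii\pi + o(1)]/(2L)$, and
has residue $[1+o(1)]/(2L)$.  The residue theorem and Eq.~\eqref{eq:chi}
now give, uniformly on our event,
\begin{equation}
  |F_1| \ge \frac{1}{L} \, \e^{-[1+o(1)]\pi K/(2L)}
  - C \e^{-[1+o(1)]\pi K/L} - C \e^{-K/2} \; .
\end{equation}
Since $K/L$ is of order $R^d$, while $\ln L = O(\ln R)$, the first term
dominates.  Thus
\begin{equation}
  \label{eq:Slow}
  S(K) \ge \exp\bigl[ -(1+\varepsilon)^d I - o(I) \bigr] \; .
\end{equation}
Letting $\varepsilon \to 0$ in Eqs.~\eqref{eq:Sup} and \eqref{eq:Slow} we
obtain Theorem~\ref{thm:4}.

\section{Examples}
\label{sec:examples}

We illustrate the results with three kernels, for Poisson positions in
the plane.  A change of the unit of length shows that, for a given shape,
$T$ depends only on $\sigma K$ and $\rho\sigma^2$.

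\subsection{Gaussian}

A Gaussian of width $\sigma$ has weight number
$\mathcal N = 4\pi\rho\sigma^2$.  Theorem~\ref{thm:4} with
$d = \beta = 2$ gives
\begin{equation}
  \label{eq:gauss}
  \ln T(K) \sim -3 \, \mathcal N^{1/3}
  \Bigl( \frac{\pi\sigma K}{4} \Bigr)^{2/3} \; .
\end{equation}
The linear estimator has $\ln T(K) \sim -\sigma^2 K^2$ instead.  At any
finite density, then, the normalized estimator is the noisier of the two
on small enough scales.  By Theorem~\ref{thm:3}, no change to the kernel
which keeps its tails Gaussian or lighter can improve the exponent $2/3$.

\subsection{Moffat profile}

Let $w \propto (1 + |\theta|^2)^{-m}$ with $m > 2$, so that
$\sigma^2 = 1/(2m-4)$.  For $|y| < 1$, the argument of
$1 + (\theta + \ii y)\cdot(\theta + \ii y)$ ranges between
$\pm\arcsin|y|$ as $\theta$ varies.  Condition~\eqref{eq:phase} thus reads
$2m \arcsin|y| \le \pi$, and
\begin{equation}
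  \ell = \sin\frac{\pi}{2m} \; , \qquad
  \frac{\ell}{\sigma} = \sqrt{2m-4} \, \sin\frac{\pi}{2m} \; .
\end{equation}
The kernel itself is holomorphic in all of $\Tb_1$, so the reduction of
$\ell$ below unity is due entirely to the normalization.  We have
$\ell/\sigma \simeq 0.765$ for $m = 4$, and $\ell/\sigma \to 0$ in the
Gaussian limit $m \to \infty$.

\subsection{Hyperbolic secant}

The kernel $w_b$ has $\ell = b \simeq 0.873\,\sigma$.  Here $b$ is also
the distance of the nearest singularity of the kernel from $\R^2$, so the
normalization costs nothing in the exponential rate.  Moreover, the
bound~\eqref{eq:upper} holds with the same constant for all stationary
positions, however strongly clustered.

\section{Conclusions}
\label{sec:conclusions}

We have studied the small-scale noise of the weighted mean
\eqref{eq:map}, for non-negative, integrable kernels and uncorrelated
errors of equal variance.  Our results are the following.
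\begin{enumerate}
\item For Poisson or Cox positions, the damping length equals the
  half-width of the largest complex tube on which the translates of $w$
  satisfy the phase condition~\eqref{eq:phase}.  It is finite, and it
  depends neither on the density nor on the clustering.
\item For the same positions $\ell \le \sigma$, and this is sharp on the
  line.  For isotropic kernels the sharp bound is $\ell \le c_d\,\sigma$.
  In both cases only the hyperbolic secant attains it.
\item Among isotropic kernels with a given damping length, the hyperbolic
  secant also has the most concentrated effective weight.
\item For Poisson positions, every kernel obeys the lower bound
  \eqref{eq:general}.  Tails of order $\exp(-c r^\beta)$, $\beta > 1$,
  allow at best a stretched exponential decay with exponent
  $d/(d+\beta-1)$.
\item This exponent is attained by the kernels of Theorem~\ref{thm:4}.
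  For the Gaussian in the plane the result is Eq.~\eqref{eq:gauss}.
\end{enumerate}

These statements concern the ensemble average in the limit
$K \to \infty$ at fixed density.  They are compatible with the accuracy
of Eq.~\eqref{eq:naive} for $\sigma K$ of order unity and large
$\mathcal N$.  We have not determined the wavenumber at which the
asymptotic regime begins, and a finite survey need not contain the rare
configurations responsible for it.  Finally, the limits apply to the
estimator \eqref{eq:map} itself.  They can be evaded by convolving the map
a second time, which gives an estimator of a different form and with a
broader effective weight.

\appendix

\section{Analytic continuation of the kernel}
\label{sec:app}

We complete the argument of Sect.~\ref{sec:necessity}.  Let $g = \ln w$,
which is measurable and finite almost everywhere, and assume
Eq.~\eqref{eq:Lh}.  Fix $b' < b$.  Since $\im L_h$ is harmonic and bounded
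by $\pi$, we have $|\nabla L_h| \le C$ in $\Tb_{b'}$, uniformly in $h$.

Choose $M$ so large that the set $\{ |\theta| < 2 : |g(\theta)| > M \}$
has volume less than $v_d/2$.  For $|h| \le 1$, both $|g(\theta)|$ and
$|g(\theta+h)|$ are then at most $M$ on a subset of the unit ball of
positive volume.  So $|L_h| \le 2M$ at some point of that ball, and
$|L_h(z)| \le C(1+|z|)$ in $\Tb_{b'}$.  The identity
$L_{h+h'}(z) = L_h(z+h') + L_{h'}(z)$ extends this to
\begin{equation}
  \label{eq:growth}
  |L_h(z)| \le C (1 + |z| + |h|)^2 \qquad
  (z \in \Tb_{b'} ,\ h \in \R^d) \; .
\end{equation}
The translates of $g$ depend continuously on $h$, locally in measure.  By
Montel's theorem $L_h(z)$ is therefore jointly continuous in $h$ and $z$.
By Fubini's theorem there is a point $\theta_0$ such that
$g(\theta_0 + h) = g(\theta_0) + L_h(\theta_0)$ for almost every $h$.
Hence $g$ grows at most quadratically, outside a null set.

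Let $\Gamma$ be the standard Gaussian density, and put
\begin{equation}
  G(z) = \int \Gamma(z - \theta) \, g(\theta) \, \diff\theta
  - \int \Gamma(h) \, L_h(z) \, \diff h \; .
\end{equation}
The first term is entire.  The second is holomorphic in $\Tb_b$, by
Eq.~\eqref{eq:growth} and because $b'$ is arbitrary.  Both are real on
$\R^d$.  For almost every real $\theta$ the second term equals
$(\Gamma * g)(\theta) - g(\theta)$.  Thus $G = g$ almost everywhere, as
required.

\begin{thebibliography}{}
\bibitem{B16} Barvinok, A. 2016, Combinatorics and Complexity of
  Partition Functions (Springer)
\bibitem{C78} Conway, J. B. 1978, Functions of One Complex Variable, 2nd
  ed. (Springer)
\bibitem{FM81} Frisch, U., \& Morf, R. 1981, Phys. Rev. A, 23, 2673
\bibitem{LP17} Last, G., \& Penrose, M. 2017, Lectures on the Poisson
  Process (Cambridge Univ. Press)
\bibitem{L64} Lifshitz, I. M. 1964, Adv. Phys., 13, 483
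\bibitem{L02} Lombardi, M. 2002, A\&A, 395, 733 (astro-ph/0208533)
\bibitem{LS01} Lombardi, M., \& Schneider, P. 2001, A\&A, 373, 359
  (astro-ph/0104132; LS01)
\bibitem{LS02} Lombardi, M., \& Schneider, P. 2002, A\&A, 392, 1153
  (astro-ph/0201385)
\bibitem{LS03} Lombardi, M., \& Schneider, P. 2003, A\&A, 407, 385
  (astro-ph/0306202)
\bibitem{N64} Nadaraya, E. A. 1964, Theory Probab. Appl., 9, 141
\bibitem{R86} Range, R. M. 1986, Holomorphic Functions and Integral
  Representations in Several Complex Variables (Springer)
\bibitem{S68} Shepard, D. 1968, in Proc. 23rd ACM National Conference, 517
\bibitem{S82} Sj\"ostrand, J. 1982, Ast\'erisque, 95, 1
\bibitem{SW71} Stein, E. M., \& Weiss, G. 1971, Introduction to Fourier
  Analysis on Euclidean Spaces (Princeton Univ. Press)
\bibitem{vW00} van Waerbeke, L. 2000, MNRAS, 313, 524 (astro-ph/9909160)
\bibitem{W64} Watson, G. S. 1964, Sankhy\=a A, 26, 359
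\bibitem{YL52} Yang, C. N., \& Lee, T. D. 1952, Phys. Rev., 87, 404
\end{thebibliography}

\end{document}
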